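# Maximum Flow with Gains for Analyzing Differential Privacy in Workflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *workflow* is an acyclic network of randomized components. Pettai and Laud bound the mutual information leaked by a workflow by a maximum flow. They show that, with tight component bounds, this value is approached per copy when each component runs in many parallel copies between an encoder and a decoder. We ask the same question about the differential privacy of the whole workflow. For components with finite value sets, we determine the worst-case privacy loss per copy in the limit of many copies, both for pure differential privacy and for Rényi differential privacy of every order $\alpha>1$. In general it is not the minimum cut. It is the value of a convex program, dual to a maximum-flow problem in which flow grows as it passes through a component. The upper bound holds for any number of copies, including one. For a fixed number $k$ of $\varepsilon$-differentially private components in series, the worst-case pure loss per copy is $\Theta(\varepsilon^{2-2^{1-k}})$ as $\varepsilon\to0$. We also find the exact exponent of $\delta$ in approximate differential privacy.

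## 1 Introduction

Sensitive data often pass through several privacy mechanisms before anything is published. An analyst who knows only the guarantee of each mechanism must derive a guarantee for the whole process. Pettai and Laud [12] do this by converting differential privacy into mutual information and computing a maximum flow. Their answer is an average-case guarantee, even when every component comes with a worst-case one.

To obtain a worst-case guarantee, one can cut the workflow between the secret and the adversary and add up the parameters $\varepsilon$ on the cut. For mutual information the best cut is asymptotically exact [12, Theorem 2]. We ask whether this is also true for differential privacy, and what replaces the cut if it is not.

Consider a department that answers 100 queries about a secret, each of them 0.1-differentially private. By composition, the answers are 10-differentially private. Now suppose that they are not published. They go to a second department, which processes them in any way it likes and publishes the answers to 100 new queries. Each new query is 0.1-differentially private with respect to an arbitrary change in everything that department received. Both cuts still give 10. We show that the loss is at most 3.93, and at most 2.30 with a third department. Per query, the constants behind these numbers are optimal as the number of queries grows.

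The reason is that a large privacy loss requires an unlikely event. Each later stage must then spend part of its own budget on distinguishing that event from its own noise. We account for this with a flow that enters a component as a log-likelihood ratio and leaves it as a larger quantity, the log-improbability of the event. In the dual problem each component is charged at its own Rényi order, and the orders multiply along a path of decreasing potentials. Our main result is that this accounting is exact for every acyclic workflow with finite value sets, in the many-copy setting of [12].

Sect. 2 discusses related work, and Sects. 3 and 4 define workflows and their privacy loss. Sect. 5 gives the analysis and proves it correct. Sect. 6 derives the dual flow problem, which Sect. 7 uses to prove completeness. Sect. 8 compares the result with cuts and solves the case of components in series. Sect. 9 contains examples, and Sect. 10 concludes.

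## 2 Related Work

The workflow model, the flow network and the notion of completeness come from [12]. Dumas et al. [4] propagate sensitivity and differential privacy through workflows by composition. Rényi differential privacy is due to Mironov [11]. Kairouz et al. [8] showed that randomized response is the worst $\varepsilon$-differentially private mechanism.

Later noise is known to amplify privacy. Feldman et al. [5] prove this for contractive maps with additive noise, a structure that we do not assume. Balle et al. [2] and Asoodeh et al. [1] use mixing and contraction coefficients of kernels applied in sequence. Polyanskiy and Wu [13] bound contraction coefficients of Bayesian networks by percolation, and Makur and Singh [10] bound maximal leakage in such networks.

For a single run with small $\varepsilon$, contraction bounds can be much sharper than ours. However, the parameter $n\varepsilon$ of a block of $n$ copies gives almost no amplification by itself. Two randomized responses with that parameter in series lose $\ln\cosh(n\varepsilon)\ge n\varepsilon-\ln2$.

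The closest network result that we know is by Ling and Scarlett [9]. They bound the error exponent of sending a fixed number of messages through a network of noisy channels by maximum flows, and route along a path decomposition, as we also do. Error exponents concern Rényi orders below one. Privacy concerns orders above one, which correspond to the strong-converse regime of hypothesis testing, solved without a network in [6, 7]. We know of no earlier exact result for networks in this regime.

Our upper bound combines a cut-set argument with a change of measure, a standard tool for strong converses [15]. Flows with nonlinear gains are an established topic in optimization [17].

## 3 Workflows

**Definition 1.** A *workflow* $WF$ consists of finitely many *components* and *wires*. Every wire has a finite value set with at least two elements. It is either a *global input* or an output of exactly one component, and any number of components may read it. The resulting directed graph is acyclic. A component $M$ maps the tuple $u$ of its input values to a distribution $M(\cdot\mid u)$ on tuples of output values. Different components use independent randomness.

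All global inputs are sensitive. As in [12], other inputs are regarded as constants, and we absorb them into the components. The adversary observes a set $T$ of wires. We write $P_z$ for the distribution of the observed values when the global inputs have the value $z$.

**Definition 2.** An *$n$-fold augmentation* of $WF$ replaces each wire by $n$ copies and each component $M$ by three stages:

- a *preprocessor*, which maps the values on all copies of the input wires of $M$ to $n$ input tuples for $M$;
- $n$ independent copies of $M$, applied to these tuples;
- a *postprocessor*, which maps the $n$ results to values on the copies of the output wires.

The processors are arbitrary and may be randomized. The adversary observes all copies of the wires in $T$.

These are the simulators of [12, Sect. 8], acting on all ports of each component. An augmentation is itself a workflow.

## 4 Rényi Differential Privacy

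Logarithms are natural. Let $D=D_1$ be the Kullback–Leibler divergence, and let

$$D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\sum_y P(y)^\alpha Q(y)^{1-\alpha},\qquad D_\infty(P\|Q)=\max_{y:P(y)>0}\ln\frac{P(y)}{Q(y)},$$

where $1<\alpha<\infty$. These divergences are nondecreasing in the order and satisfy the data-processing inequality [16]. Throughout, $1/\infty=0$, and $a/0=\infty$ for $a>0$.

**Definition 3.** For $\alpha\in(1,\infty]$, the *privacy loss* of a workflow is
$$L_\alpha(WF)=\max_{z,z'}D_\alpha(P_z\|P_{z'}).$$
Let $L^{(n)}_\alpha(WF)$ be the supremum of the privacy losses of its $n$-fold augmentations.

Thus $L_\infty$ is the pure differential-privacy parameter of the workflow. The *curve* of a component is

$$d_M(\lambda)=\max_{u,u'}D_\lambda\big(M(\cdot\mid u)\,\|\,M(\cdot\mid u')\big),\qquad \lambda\in[1,\infty].$$

We call $M$ *private* if all distributions $M(\cdot\mid u)$ have the same support. Otherwise we call it *open*, and then $d_M\equiv\infty$. A positive bound on mutual information, however small, does not prevent a component from being open.

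We need the following known variational formula (cf. [16]).

**Lemma 1.** *For $0\le b<a$,*

$$(a-b)\,D_{a/b}(P\|Q)=\sup_{R\ll P}\big[(a-b)D(R\|Q)-a\,D(R\|P)\big].$$

*Proof.* If $P\not\ll Q$, both sides are infinite, as $R=P$ shows. Otherwise the bracket equals $(a-b)\,\mathbb E_R\ln(P/Q)-b\,D(R\|P)$. For $b=0$ its maximum is $aD_\infty(P\|Q)$. For $b>0$, Gibbs' variational principle gives the maximum $b\ln\mathbb E_P(P/Q)^{(a-b)/b}$, which equals the left side. □

A *declaration* $\varepsilon_M$ states that $d_M(\infty)\le\varepsilon_M$. This is the sensitivity-less differential privacy of [12], taken from all inputs to all outputs of $M$. *Randomized response* with parameter $\varepsilon$ keeps a bit with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise. Its curve is

$$d^\varepsilon(\lambda)=\frac{\Lambda_\varepsilon(\lambda)}{\lambda-1},\qquad \Lambda_\varepsilon(\lambda)=\ln\frac{\cosh((\lambda-\frac12)\varepsilon)}{\cosh(\varepsilon/2)},\tag{1}$$

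with the limits $d^\varepsilon(1)=\varepsilon\tanh(\varepsilon/2)$ and $d^\varepsilon(\infty)=\varepsilon$.

**Lemma 2 ([8]).** *If $d_M(\infty)\le\varepsilon$, then $d_M(\lambda)\le d^\varepsilon(\lambda)$ for all $\lambda$.*

*Proof.* We may assume $\varepsilon>0$. Let $P,Q$ be two output distributions of $M$. Then $(e^\varepsilon P-Q)/(e^\varepsilon-1)$ and $(e^\varepsilon Q-P)/(e^\varepsilon-1)$ are distributions. Choosing between them by the output of randomized response produces $P$ on one input bit and $Q$ on the other. Apply data processing. □

## 5 Analysis

Algorithm 1 uses a flow network like that of [12], but replaces capacities by costs of potential drops.

---

**Algorithm 1.** Privacy loss of order $\alpha\in(1,\infty]$

**Input:** a workflow graph, the observed wires $T$, and the curves $d_M$.

1. Create vertices $s$ and $t$. For each component $M$, create an arc from $\mathsf{In}_M$ to $\mathsf{Out}_M$.
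2. For each wire, add arcs from its origin ($s$ or some $\mathsf{Out}_M$) to $\mathsf{In}_{M'}$ for every reader $M'$, and to $t$ if the wire is observed.
3. Call the arcs of wires and of open components *free*. For $a,b\ge0$, define the cost of an arc $e$ by

$$c_e(a,b)=\begin{cases}0&\text{if }a\le b,\\ (a-b)\,d_M(a/b)&\text{if }a>b\text{ and }e\text{ is the arc of a private }M,\\ \infty&\text{if }a>b\text{ and }e\text{ is free.}\end{cases}$$

4. A *potential* is a map $\varphi$ from the vertices to $[1/\alpha,1]$ with $\varphi(s)=1$ and $\varphi(t)=1/\alpha$. Its cost is $C(\varphi)=\sum_{e=(v,w)}c_e(\varphi(v),\varphi(w))$.
5. **Return** $F_\alpha=\dfrac{\inf_\varphi C(\varphi)}{1-1/\alpha}$.

---

Lemma 3 below shows that the costs are convex. Step 5 is therefore a convex program with two variables per component. Replacing the curves by upper bounds, such as those of Lemma 2, can only increase the result.

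**Theorem 1 (Correctness of Algorithm 1).** *For every workflow, every $\alpha\in(1,\infty]$ and every $n\ge1$,*
$$L_\alpha(WF)\le F_\alpha\qquad\text{and}\qquad L_\alpha^{(n)}(WF)\le nF_\alpha .$$

*Proof.* Fix inputs $z,z'$ and a potential $\varphi$ of finite cost. List the components $M_1,\dots,M_m$ in topological order, and put $a_i=\varphi(\mathsf{In}_{M_i})$ and $b_i=\varphi(\mathsf{Out}_{M_i})$. Finite cost has the following consequences:

- If $M_i$ reads an output of $M_j$, then $b_j\le a_i$.
- If $M_i$ reads a global input, then $a_i=1$.
- No global input is observed, and $b_i=1/\alpha$ if an output of $M_i$ is observed.
- If $a_i>b_i$, then $M_i$ is private.

*Changing the measure.* Let $Y_i$ be the output tuple of $M_i$, and let $P$ be the law of $Y=(Y_1,\dots,Y_m)$ on input $z$. Take any distribution $R_T\ll P_z$ of the observed values. Extend it to a law $R$ of $Y$ by using the conditional law under $P$ given those values. Then $D(R\|P)=D(R_T\|P_z)$.

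Write $R_i=R(\cdot\mid Y_1,\dots,Y_{i-1})$, defined arbitrarily on histories of probability zero. Let $U_i$ be the input tuple of $M_i$, determined by $z$ and $Y_1,\dots,Y_{i-1}$. The chain rule gives

$$D(R_T\|P_z)=\sum_i r_i,\qquad r_i=\mathbb E_R\,D\big(R_i\|M_i(\cdot\mid U_i)\big).\tag{2}$$

For private $M_i$, also put $q_i=\mathbb E_R\max_{u'}D(R_i\|M_i(\cdot\mid u'))$, which is finite.

*A bound for each level.* We claim that for every $\tau\in(1/\alpha,1)$,

$$D(R_T\|P_{z'})\le\sum_{i:\,b_i\le\tau<a_i}q_i+\sum_{i:\,a_i\le\tau}r_i.\tag{3}$$

Call $M_i$ *hidden* if $b_i>\tau$ and *exposed* otherwise. Every observed wire is an output of an exposed component. Introduce a second output $Y_i'$ for each hidden component. Let $U_i'$ be the input tuple of $M_i$ assembled from $z'$, from the $Y_j'$ of hidden components, and from the $Y_j$ of exposed components.

Define two laws of $(Y,Y')$ by sampling in topological order:

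- If $M_i$ is hidden, both laws draw $Y_i$ from $R_i$ and, independently, $Y_i'$ from $M_i(\cdot\mid U_i')$.
- If $M_i$ is exposed, the first law draws $Y_i$ from $R_i$, and the second draws it from $M_i(\cdot\mid U_i')$.

Under the first law, $Y$ has distribution $R$. Under the second, the hidden $Y_i'$ and the exposed $Y_i$ together form a run on input $z'$. By data processing and the chain rule,

$$D(R_T\|P_{z'})\le\sum_{i\text{ exposed}}\mathbb E\,D\big(R_i\|M_i(\cdot\mid U_i')\big),$$

where the expectation is under the first law. If $a_i\le\tau$, all inputs of $M_i$ come from exposed components, so $U_i'=U_i$ and the term is $r_i$. Otherwise $b_i\le\tau<a_i$, and the term is at most $q_i$. This proves (3).

*Integrating.* Integrate (3) over $\tau\in(1/\alpha,1)$ and subtract (2):

$$\begin{aligned}
(1-\tfrac1\alpha)D(R_T\|P_{z'})-D(R_T\|P_z)
&\le\sum_{i:\,a_i>b_i}(a_i-b_i)q_i-\sum_i a_ir_i\\
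&\le\sum_{i:\,a_i>b_i}\big[(a_i-b_i)q_i-a_ir_i\big].
\end{aligned}$$

Apply Lemma 1 inside the expectations defining $q_i$ and $r_i$. It bounds each bracket by $(a_i-b_i)d_{M_i}(a_i/b_i)$, so the sum is at most $C(\varphi)$. By Lemma 1 again, the supremum of the left side over $R_T$ is $(1-1/\alpha)D_\alpha(P_z\|P_{z'})$. This proves the first inequality.

For the second, regard the processors of an augmentation as separate components. Give both ends of the preprocessor of $M_i$ the potential $a_i$, and both ends of its postprocessor the potential $b_i$. Give each copy of $M_i$ the potentials $(a_i,b_i)$. The total cost is $nC(\varphi)$, so the first inequality applies. □

The same potentials cover $n$ sequential runs in which each processor keeps its own state and sees the observed wires of earlier runs. State passes between vertices of equal potential, and observed wires start at the lowest potential. Neither adds any cost.

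## 6 Flows with Gains

Let $M$ be private. For two of its output distributions $P,Q$ and a distribution $R$ on their common support, consider the point

$$(\ell,q)=\Big(\mathbb E_R\ln\frac PQ,\ D(R\|Q)\Big).\tag{4}$$

Here $q\ge0$ and $q-\ell=D(R\|P)\ge0$. The choice $R=P=Q$ gives $(0,0)$.

For the arc $e$ of $M$, let $K_e$ consist of $(0,0)$ and all points with $\ell>0$ in the convex hull of the points (4). For a free arc, let $K_e=\{(\ell,\ell):\ell\ge0\}$. In both cases $K_e$ is convex and contains the origin, and its points satisfy $0\le\ell\le q$.

**Lemma 3.** *For $a,b\ge0$, we have $c_e(a,b)=\sup_{(\ell,q)\in K_e}(a\ell-bq)$. In particular, $c_e$ is convex, positively homogeneous, nondecreasing in $a$ and nonincreasing in $b$.*

*Proof.* The claim is immediate for free arcs and for $a\le b$. Otherwise, at a point (4),
$$a\ell-bq=(a-b)D(R\|Q)-aD(R\|P).$$
By Lemma 1, the supremum over these points is $(a-b)d_M(a/b)$. Taking the convex hull does not change it. Neither does discarding the nonzero points with $\ell\le0$, since $a\ell-bq\le0$ there. □

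**Definition 4.** A *flow* $f$ chooses a point $(\ell_e,q_e)\in K_e$ for every arc. The amount $\ell_e$ enters the arc, and the amount $q_e$ leaves it. At every vertex $v\ne s,t$ we require $\mathrm{in}(v)=\mathrm{out}(v)$, where

$$\mathrm{in}(v)=\sum_{e\text{ into }v}q_e,\qquad\mathrm{out}(v)=\sum_{e\text{ out of }v}\ell_e .$$

Put $\ell(f)=\mathrm{out}(s)$ and $q(f)=\mathrm{in}(t)$.

The flows form a convex set. By conservation, $q(f)-\ell(f)=\sum_e(q_e-\ell_e)\ge0$.

**Lemma 4.** *We have*
$$(1-1/\alpha)F_\alpha=\sup_f\big[\ell(f)-q(f)/\alpha\big].$$
*In particular, $F_\infty$ is the supremum of the amounts that a flow can send out of $s$.*

*Proof.* For any $g\in\prod_eK_e$, not necessarily conserved, and any potential $\varphi$, put

$$\begin{aligned}
H(\varphi,g)&=\sum_{e=(v,w)}\big(\varphi(v)\ell_e-\varphi(w)q_e\big)\\
&=\mathrm{out}(s)-\frac{\mathrm{in}(t)}\alpha+\sum_{v\ne s,t}\varphi(v)\big(\mathrm{out}(v)-\mathrm{in}(v)\big).
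\end{aligned}$$

By Lemma 3, $\sup_gH(\varphi,g)=C(\varphi)$. The function $H$ is bilinear, both domains are convex, and the set of potentials is compact. The minimax theorem [14] therefore gives $\inf_\varphi C(\varphi)=\sup_gh(g)$, where

$$h(g)=\min_\varphi H(\varphi,g)=\mathrm{out}(s)-\frac{\mathrm{in}(t)}\alpha+\sum_{v\ne s,t}\psi\big(\mathrm{out}(v)-\mathrm{in}(v)\big)$$

and $\psi(x)=\min(x,x/\alpha)$. For a flow, $h(f)=\ell(f)-q(f)/\alpha$. It remains to turn any $g$ into a flow without decreasing $h$. We use two facts: the slopes of $\psi$ lie in $[1/\alpha,1]$, and each $K_e$ is closed under scaling by factors in $[0,1]$.

First visit the inner vertices in reverse topological order. If $\mathrm{in}(v)-\mathrm{out}(v)=\eta>0$, scale down the arcs into $v$ until $v$ is balanced. The term of $v$ rises by $\eta$. Since $\ell_e\le q_e$, the outflows of the tails fall by at most $\eta$ in total. Hence the other terms fall by at most $\eta$. After this pass, $\mathrm{out}(v)\ge\mathrm{in}(v)$ at every inner vertex.

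Next visit the inner vertices in topological order. If $\mathrm{out}(v)-\mathrm{in}(v)=\eta>0$, scale down the arcs out of $v$ until $v$ is balanced. The term of $v$ falls by $\eta/\alpha$. The inflows of the heads fall by at least $\eta$ in total, so the other terms rise by at least $\eta/\alpha$. Earlier vertices stay balanced, and later ones keep $\mathrm{out}\ge\mathrm{in}$. The result is a flow. □

## 7 Completeness of Algorithm 1

We now turn a flow into an attack. The workflow and the flow are fixed, and $o(n)$ refers to $n\to\infty$. The first step is to use a group of copies of a component as a channel for one bit.

**Lemma 5.** *Let $e$ be the arc of a private component $M$, let $(\ell,q)\in K_e$, and let $\theta>0$. For $\lfloor\theta n\rfloor$ copies of $M$, there are two input sequences, "on" and "off", and a set of accepted output sequences. The respective acceptance probabilities are*

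$$p=e^{-n\theta(q-\ell)+o(n)},\qquad p'=e^{-n\theta q+o(n)}.$$

*Proof.* First suppose that $(\ell,q)$ is a point (4), with $P=M(\cdot\mid u)$ and $Q=M(\cdot\mid u')$. Let "on" repeat $u$ and "off" repeat $u'$. Choose empirical distributions on the common support that converge to $R$, and accept exactly the sequences with the chosen empirical distribution.

Under $m$ independent samples from $P$, the sequences with empirical distribution $\hat R$ have total probability $e^{-mD(\hat R\|P)+O(\ln m)}$ [3, Theorem 11.1.4]. The same holds for $Q$. This gives both estimates.

A general point of $K_e$ is a finite convex combination of points (4). Divide the copies into groups in the same proportions, and accept when every group accepts. □

**Lemma 6.** *For every flow $f$ and all large $n$, there are an $n$-fold augmentation with deterministic processors, inputs $z,z'$ and an observable event $E$ such that*

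$$P_z(E)\ge e^{-n(q(f)-\ell(f))+o(n)},\qquad P_{z'}(E)\le e^{-nq(f)+o(n)}.$$

*Proof. Decomposing the flow.* By conservation and acyclicity, every arc with nonzero flow lies on a path $e_1,\dots,e_k$ of such arcs from $s$ to $t$. Choose fractions $\theta_j>0$ with
$$\theta_jq_{e_j}=\theta_{j+1}\ell_{e_{j+1}}\qquad(1\le j<k).$$
Scale them together as far as the remaining flow allows, and subtract the resulting path flow. This preserves conservation and empties at least one arc. Repeating gives a finite list of paths. On each arc with nonzero flow, the fractions assigned to the paths sum to one.

*Relaying one bit on each path.* Name two values of each wire 0 and 1. Let $z$ put 1 on all copies of all global inputs, and let $z'$ put 0 on them. Each path relays this bit using its own resources:

- On a wire, it uses one copy, which transmits the bit exactly.
- In a private component, it uses $\lfloor\theta_jn\rfloor$ copies. The preprocessor sends "on" if the incoming bit is 1 and "off" otherwise. The postprocessor outputs 1 if the test of Lemma 5 accepts.
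- In an open component, it uses one copy. There are $u,u',y$ with $M(y\mid u)>0=M(y\mid u')$. We use $u$ as "on" and $u'$ as "off", and accept $y$.

Unused copies receive fixed values. Given the global input, the bits on different paths are independent.

*Estimating one path.* Write $\ell_j=\theta_j\ell_{e_j}$, $q_j=\theta_jq_{e_j}$ and $r_j=q_j-\ell_j$. Since $q_j=\ell_{j+1}$,

$$\sum_{j=1}^kr_j=q_k-\ell_1,\qquad q_j+\sum_{i>j}r_i=q_k\quad\text{for every }j.\tag{5}$$

Let $p_j$ and $p_j'$ be the probabilities that arc $e_j$ outputs 1 on input 1 and on input 0, respectively. On every arc,
$$p_j=e^{-nr_j+o(n)},\qquad p_j'\le e^{-nq_j+o(n)}.$$
For private components this is Lemma 5. On free arcs, $r_j=0$, $p_j$ is a positive constant, and $p_j'=0$.

On input $z$, the final bit is 1 with probability at least $\prod_jp_j=e^{-n(q_k-\ell_1)+o(n)}$. On input $z'$, if the final bit is 1, consider the last arc that received a 0. That arc and all later arcs output 1. By (5), the probability of a final 1 is therefore at most

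$$\sum_{j=1}^kp_j'\prod_{i>j}p_i\le e^{-nq_k+o(n)}.$$

Let $E$ be the event that all paths end with the bit 1. Over all paths, the amounts $\ell_1$ sum to $\ell(f)$ and the amounts $q_k$ sum to $q(f)$. Multiplying the estimates proves the lemma. □

**Theorem 2 (Completeness of Algorithm 1).** *For every workflow and every $\alpha\in(1,\infty]$,*

$$\lim_{n\to\infty}\frac{L^{(n)}_\alpha(WF)}n=F_\alpha .$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take a flow $f$ and apply Lemma 6. The distribution $R=P_z(\cdot\mid E)$ satisfies $D(R\|P_z)=-\ln P_z(E)$ and $D(R\|P_{z'})\ge-\ln P_{z'}(E)$. Lemma 1 then gives

$$\begin{aligned}
(1-\tfrac1\alpha)D_\alpha(P_z\|P_{z'})&\ge\ln P_z(E)-(1-\tfrac1\alpha)\ln P_{z'}(E)\\
&\ge n\big(\ell(f)-q(f)/\alpha\big)-o(n).
\end{aligned}$$

Divide by $n$, take the lower limit, and then take the supremum over $f$ using Lemma 4. □

The theorem concerns the actual components, whatever they are. It also gives the worst case when only declarations are known.

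**Corollary 1.** *Suppose that each component has a declaration $\varepsilon_M$ or is unrestricted. Run Algorithm 1 with the curves $d^{\varepsilon_M}$, treating unrestricted components as open. The result is the largest value of $\lim_nL_\alpha^{(n)}/n$ among workflows with the given graph that satisfy the declarations.*

*Proof.* The upper bound follows from Lemma 2 and Theorem 1. To attain it, let each component extract a nonconstant bit from its inputs and write the same bit on all its outputs. A declared component first applies randomized response to the bit. Components with no inputs or no outputs carry no flow and may be chosen arbitrarily. Apply Theorem 2. □

The values $F_\alpha$ also determine approximate differential privacy on the exponential scale. Let $\delta_n(x)$ be the supremum of $P_z(E)-e^{nx}P_{z'}(E)$ over all $n$-fold augmentations, inputs and events. It is the least $\delta$ for which all these augmentations are $(nx,\delta)$-differentially private.

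**Corollary 2.** *Suppose that $F_\infty<\infty$. If $x\ge F_\infty$, then $\delta_n(x)=0$. If $0\le x<F_\infty$, then*

$$\lim_{n\to\infty}-\frac1n\ln\delta_n(x)=\sup_{1<\alpha<\infty}(\alpha-1)(x-F_\alpha).$$

*Proof.* The first claim is Theorem 1. For the second, call the right side $J$. Markov's inequality and Theorem 1 give

$$P_z(E)-e^{nx}P_{z'}(E)\le P_z\big[P_z/P_{z'}>e^{nx}\big]\le e^{-n(\alpha-1)(x-F_\alpha)}.$$

Hence $\delta_n(x)\le e^{-nJ}$.

Write $r(f)=q(f)-\ell(f)$ and $r^*=\inf\{r(f):\ell(f)>x\}$. Such flows exist by Lemma 4. For each of them, Lemma 6 gives $\delta_n(x)\ge e^{-nr(f)+o(n)}$, because the subtracted term is exponentially smaller. It remains to show that $r^*\le J$.

The convex set of pairs $(\ell(f),r(f))$ misses the open quadrant $\{\ell>x,\ r<r^*\}$ and contains a point with $\ell>x$. By separation, there is a $\mu\ge0$ such that
$$r(f)-r^*\ge\mu(\ell(f)-x)\qquad\text{for all }f.$$
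If $\mu>0$, take $\alpha=1+\mu$. Lemma 4 says that $\sup_f[\mu\ell(f)-r(f)]=\mu F_\alpha$, so $r^*\le\mu(x-F_\alpha)\le J$. If $\mu=0$, the zero flow gives $r^*\le0$. Also $J\ge0$, by letting $\alpha\downarrow1$ and using $F_\alpha\le F_\infty<\infty$. □

## 8 Comparison with Cuts

Let $\mathrm{Cut}_\lambda$ be the minimum cut of the network when the arc of $M$ has capacity $d_M(\lambda)$ and free arcs have infinite capacity.

**Proposition 1.** *For every $\alpha\in(1,\infty]$, we have $\mathrm{Cut}_1\le F_\alpha\le\mathrm{Cut}_\alpha$. In particular, $F_\alpha\to\mathrm{Cut}_1$ as $\alpha\downarrow1$.*

*Proof.* A potential taking only the values $1$ and $1/\alpha$ is a cut, and its cost is $1-1/\alpha$ times the capacity at order $\alpha$. This gives the upper bound.

For the lower bound, use $c_e(a,b)\ge(a-b)d_M(1)$ when $a>b$. Thus $C(\varphi)$ is at least the integral, over $\tau\in(1/\alpha,1)$, of the capacity at order 1 of the cut $\{\varphi>\tau\}$. The limit follows because finite curves are continuous at 1. □

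The value $d^\varepsilon(1)=\varepsilon\tanh(\varepsilon/2)$ is exactly the capacity that [12, Lemma 2] assigns to an $\varepsilon$-differentially private component, expressed in nats. With these capacities, the maximum flow of [12] is therefore the limit of our analysis as $\alpha\downarrow1$. At the other end, $\mathrm{Cut}_\infty$ is the bound given by ordinary composition. The next theorem shows how depth moves the pure loss from one to the other.

**Theorem 3.** *Let $\beta_k$ be the worst-case pure privacy loss per copy, in the sense of Corollary 1, of $k$ components in series, each with declaration $\varepsilon>0$, when only the last output is observed. Then*

$$\beta_1=\varepsilon,\qquad\beta_{k+1}=\inf_{0<\rho\le1}\rho\big(\beta_k+\Lambda_\varepsilon(1/\rho)\big).\tag{6}$$

*For fixed $\varepsilon$, we have $\beta_k\to\varepsilon\tanh(\varepsilon/2)$ as $k\to\infty$. For fixed $k$ and $\varepsilon\to0$,*

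$$\beta_k=(1+o(1))\,(2\varepsilon^2)\,(2\varepsilon)^{-2^{1-k}}.$$

The first three asymptotic values are $\varepsilon$, $\sqrt2\,\varepsilon^{3/2}$ and $2^{3/4}\varepsilon^{7/4}$. In particular, the minimum cut can overestimate the loss per copy by an unbounded factor with only two components.

*Proof.* Let $c$ be the cost of one component. By the monotonicity in Lemma 3, we may give both ends of each wire the same potential. Replacing the potentials by their running minimum does not increase the cost. Hence $\beta_k$ is the infimum of $\sum_jc(\varphi_{j-1},\varphi_j)$ over $1=\varphi_0\ge\dots\ge\varphi_k=0$.

For $k+1$ components, fix $\varphi_1=\rho$. The first component costs $(1-\rho)d^\varepsilon(1/\rho)=\rho\Lambda_\varepsilon(1/\rho)$. By homogeneity, the rest cost $\rho\beta_k$ at best. The case $\rho=0$ is the limit as $\rho\downarrow0$, so (6) follows.

For $\lambda>1$, the potentials $\varphi_j=\lambda^{-j}$ for $j<k$ give $\beta_k\le d^\varepsilon(\lambda)+\lambda^{1-k}\varepsilon$. Let $k\to\infty$ and then $\lambda\downarrow1$. Proposition 1 supplies the matching lower bound.

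For the last claim, write
$$\Lambda_\varepsilon(\lambda)=\int_{\varepsilon/2}^{(\lambda-1/2)\varepsilon}\tanh y\,dy .$$
This shows that $d^\varepsilon(\lambda)\le\lambda\varepsilon^2/2$ always, and that $d^\varepsilon(\lambda)=(1+o(1))\lambda\varepsilon^2/2$ uniformly as $\lambda\varepsilon\to0$.

We use induction on $k$. Put $\beta=\beta_k$, so that $\beta\to0$ and $\beta/\varepsilon^2\to\infty$. It suffices to prove $\beta_{k+1}=(1+o(1))\varepsilon\sqrt{2\beta}$. The function to be minimized is $\rho\beta+(1-\rho)d^\varepsilon(1/\rho)$. Let $\rho_0=\varepsilon/\sqrt{2\beta}$, which tends to zero. At $\rho_0$ the function is at most $\varepsilon\sqrt{2\beta}$. For the lower bound there are three ranges:

- If $\rho\ge2\rho_0$, the first term alone is at least $\varepsilon\sqrt{2\beta}$.
- If $\rho_0/4\le\rho\le2\rho_0$, then $\varepsilon/\rho\to0$. The function is at least $(1-o(1))(\rho\beta+\varepsilon^2/(2\rho))\ge(1-o(1))\varepsilon\sqrt{2\beta}$.
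- If $\rho<\rho_0/4$, the second term is at least $(1-o(1))d^\varepsilon(4/\rho_0)=(2-o(1))\varepsilon\sqrt{2\beta}$. □

## 9 Examples

**Departments in series.** Take $\varepsilon=0.1$. Substituting $\rho=0.215$ and then $\rho=0.353$ in (6) gives $\beta_2<0.0393$ and $\beta_3<0.0230$. Theorem 1 now gives the bounds 3.93 and 2.30 from the introduction. The queries within a department may be different, since each can be given the same pair of potentials.

**The system of [12, Fig. 1].** Component $A$ reads one secret and feeds $B$ and $C$. Component $B$ also reads a second secret. Both $B$ and $C$ feed $D$, whose output is observed. We use the declarations that the analysis of [12] converts into capacities:
$$\varepsilon_A=\varepsilon_B=\varepsilon_D=0.4,\qquad\varepsilon_C=0.2.$$
Here $\mathrm{Cut}_\infty=0.4$ and $\mathrm{Cut}_1\approx0.079$. The latter is the value of 0.114 bits reported in [12].

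Give potential $0.47$ to $\mathsf{Out}_B$, $\mathsf{Out}_C$ and $\mathsf{In}_D$. Give potential 0 to $\mathsf{Out}_D$ and $t$, and potential 1 to all other vertices. Then

$$F_\infty\le0.47\big(\Lambda_{0.4}(1/0.47)+\Lambda_{0.2}(1/0.47)+0.4\big)<0.2941 .$$

For a lower bound, write the output of randomized response as $\pm1$ and let $R$ have mean $m$. The point (4) is

$$\ell=\varepsilon m,\qquad q=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)+\tfrac{\varepsilon m}2+\ln\cosh\tfrac\varepsilon2 .$$

Take $m=0.5765$ in $B$ and $m=0.317$ in $C$. They receive $0.2306$ and $0.0634$, and together emit less than $0.4$, which $D$ can accept. Component $B$ is supplied directly from $s$. Component $A$ supplies $C$ without gain, because $0.0634<d^{0.4}(1)$ and the choice $R=P$ in (4) gives $\ell=q=d^{0.4}(1)$. Hence

$$0.2940\le F_\infty<0.2941 .$$

## 10 Conclusion

For acyclic workflows with finite value sets, we have determined the worst-case differential privacy per copy under parallel repetition with encoders and decoders. The answer, at every Rényi order above one, is a maximum flow with gains. Routing one bit along each path attains it asymptotically, and a choice of potentials certifies the upper bound for any number of copies.

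The result has two limits. Completeness is asymptotic, so a single run may leak much less than the bound. The analysis also describes each component by one curve, and does not use finer declarations about individual inputs or outputs. Finding the exact rate for such declarations, when processors may not combine different wires, remains open.
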